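\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\def\R{\mathbb{R}}
\def\I{\mathbb{I}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\cF{\mathcal{F}}
\def\cI{\mathcal{I}}
\def\cQ{\mathcal{Q}}
\def\cR{\mathcal{R}}
\def\cS{\mathcal{S}}
\def\Bin{\mathrm{Bin}}
\def\Var{\mathrm{Var}}
\def\tr{\mathrm{tr}}
\def\OP{O_{\mathrm P}}
\def\eps{\varepsilon}
\newcommand{\dy}[1]{\lfloor #1\rfloor_2}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
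\numberwithin{equation}{section}

\title{Testing whether structural zeros are deterministic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The hybrid model of Zheng, Li, Jiang and Dong for zero-inflated proportions takes structural zeros to be a deterministic function of the covariates. This paper asks how small a departure from determinism the data can reveal. We test the hybrid model, under its own boundary condition, against zero inflation with an arbitrary suitability probability $\pi(X)$, and measure the departure by $\E[\pi(1-\pi)]$. For $n$ observations and $d\ge2$ covariates whose density is bounded above and below on a cube, the minimax separation rate is $n^{-(2d-3)/(d^2-2)}$. If the randomness only blurs a Lipschitz boundary, the smallest detectable width has order $n^{-(2d+1)/(d(d+2))}$. In the plane this is $n^{-5/8}$, although the boundary can only be located to within $n^{-1/2}$. Upper and lower bounds match up to constants. Both rates are polynomially slower than the rate available when the type of each zero is observed.
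\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

A zero in proportion data can mean two things. All trials at a site may have failed by chance, which gives a \emph{sampling zero}, or the site may have been unable to produce a success, which gives a \emph{structural zero}. Classical zero-inflated regression lets a coin decide which sites are of the second kind. \citet{zheng} replace the coin by an unknown region $S^*$ of suitable covariates,
\begin{equation}\label{eq:hybrid}
mY\mid X,m\sim\Bin\bigl(m,\sigma(X^\top\theta^*)\I_{S^*}(X)\bigr),
\end{equation}
and show how to estimate $\theta^*$ and $S^*$.

Their two applications show why this choice needs a test. In a trawl survey, cod all but disappear above $18^\circ$C, which suggests a sharp limit. For turtle nests the fitted region has a diffuse edge, and the authors suggest that random flooding may leave no fixed region to find. Can a sample distinguish these situations, and at what resolution? The difficulty is that a zero next to a positive outcome is no evidence of random suitability, because sampling zeros occur throughout $S^*$.

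\subsection{Related work}

Three lines of work bear on the question. The first is zero-inflated regression \citep{lambert,hall}; see \citet{tomo} for recent results on identifiability. The score tests of \citet{broek} and \citet{deng} ask whether structural zeros exist at all. Our null hypothesis allows them on an unknown region.

The second is the estimation of quadratic functionals and residual variances \citep{bickel,robins}. For a regression function of H\"older smoothness $a$ under random design, \citet{shen} obtain the minimax rate $n^{-4a/(4a+d)}\vee n^{-1/2}$ by comparing close pairs of observations. \citet{lee} use repeated covariate values for distribution-free inference, and \citet{aronow} study smoothness testing in binary regression without assuming a smooth design density. The indicator of a region with a $(d-1)$-dimensional boundary has $L^2$ smoothness $1/2$, and the close-pair method gives the rate $n^{-2/(d+2)}$ in our problem. This is the best rate we know how to obtain from earlier methods. We show that it is suboptimal for every $d\ge3$, and for blurred boundaries already when $d=2$.

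The third is property testing. \citet{kearns} and \citet{balcan} test unions of intervals, and \citet{kothari} and \citet{neeman} test surface area, by looking for nearby points with different labels. There the labels are observed exactly, whereas ours are masked by sampling zeros. For comparison, estimating a Lipschitz boundary has the classical rate $n^{-1/d}$ \citep{korostelev}.

We take the truncated likelihood and the reweighted outcome from \citet{zheng}, and the pair statistic from the last two lines of work. Our lower bounds use the second-moment method \citep{ingster}. One of them combines a variant of fractal percolation \citep{mandelbrot} with an overlap calculation of the kind used for hidden paths by \citet{arias}.

\subsection{Contributions}

To our knowledge, this testing problem has not been studied before. We obtain the following results.
\begin{itemize}
\item We construct an upper confidence bound for the amount of randomness in the structural zeros. It is valid for every measurable suitability probability, and it has order $n^{-(2d-3)/(d^2-2)}$ under the hybrid model. The gain over the close-pair method comes from a multiscale screening step that decides where pairs need to be compared.
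\item We prove that no test can improve this rate. The least favorable alternative hides its randomness on a thin, rough random surface.
\item For a blurred Lipschitz boundary, we prove that the critical width is $n^{-(2d+1)/(d(d+2))}$. Thus a transition can be shown to be gradual even when it is polynomially thinner than the error in locating it.
\end{itemize}

\subsection{Organization}

Section~\ref{sec:method} formulates the problem and explains the rates. Section~\ref{sec:test} constructs the tests, Section~\ref{sec:theory} states the guarantees, and Section~\ref{sec:disc} discusses their limits. The appendices contain all proofs.

\subsection{Notations}

We write $\sigma(z)=(1+e^{-z})^{-1}$ and $x=(x_{-d},x_d)\in\R^{d-1}\times\R$. The law of $X$ is $P$, the volume of a set $Q$ is $|Q|$, and $\partial_aS$ is the set of points within distance $a$ of $\partial S$. A number is \emph{dyadic} if it belongs to $\{1,1/2,1/4,\dots\}$, and $\dy a$ is the largest dyadic number not exceeding $a$. For dyadic $s$, $\cQ_s$ is the partition of $[0,1)^d$ into half-open cubes of side $s$. The \emph{ancestors} of such a cube are the dyadic cubes containing it, including itself.

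Constants in $\lesssim$ and $\asymp$ depend only on $d$ and the bound $B$ in Assumption~\ref{ass:main}. We write $T=\OP(a)$, with $a$ possibly random, if for each $\alpha>0$ there is $K=K(d,B,\alpha)$ such that $\P(|T|>Ka)\le\alpha$. Throughout, $d\ge2$ and $n\ge6$.

\section{Methodology}\label{sec:method}

Let $A\in\{0,1\}$ be the unobserved suitability of a site, and suppose that
\begin{equation}\label{eq:model}
\P(A=1\mid X,m)=\pi(X),\qquad mY\mid X,m,A\sim\Bin\bigl(m,A\,\sigma(X^\top\theta^*)\bigr),
\end{equation}
where $\pi$ is any Borel function with values in $[0,1]$. We observe $n$ independent copies of $(X,Y;m)$. Model~\eqref{eq:hybrid} is the case $\pi=\I_{S^*}$.

\begin{assumption}\label{ass:main}
For a known $B\ge2$, the covariate $X\in[0,1)^d$ has a density with values in $[1/B,B]$, the number of trials satisfies $2\le m\le B$, and $\theta^*\in\Theta:=\{\theta:\|\theta\|_2\le B\}$.
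\end{assumption}

\noindent
This assumption is in force throughout. The law of $(X,m)$ is otherwise unknown, and the density need not be continuous.

\begin{definition}
The \emph{randomness} of the structural zeros is
\[
V(\pi):=\E\,\Var(A\mid X)=\int\pi(1-\pi)\,dP.
\]
\end{definition}

\noindent
The $L^1(P)$ distance from $\pi$ to the nearest indicator is $\int\min(\pi,1-\pi)\,dP$, which lies between $V(\pi)$ and $2V(\pi)$. For the null hypothesis we use Assumption~7(a) of \citet{zheng}.

\begin{definition}
For $C\ge1$, let $\cS(C)$ be the class of indicators $\I_S$ of Borel sets $S\subseteq\R^d$ such that $P(\partial_aS)\le Ca$ for all $a\in(0,1]$.
\end{definition}

\noindent
We test $\pi\in\cS(C)$ against $V(\pi)\ge\eps$. Some bound on $C$ is necessary, for the same reason that distribution-free inference fails in binary regression \citep{barber}.

\begin{proposition}\label{prop:impossible}
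A test with level $\alpha$ on $\bigcup_C\cS(C)$ has power at most $\alpha$ against every $\pi$.
\end{proposition}

\subsection{Comparing neighbors}

A \emph{weight at scale $h$} is a function $\omega:[0,1)^d\to[0,1]$ that is constant on each cube of $\cQ_h$. Put $\|\omega\|^2:=\int\omega^2dx$ and
\[
V_h(\pi;\omega):=h^{-d}\sum_{q\in\cQ_h}\omega(q)\int_q\pi\,dP\int_q(1-\pi)\,dP.
\]
This measures how often a suitable and an unsuitable site share a small cube.

\begin{proposition}\label{prop:pair}
For every $\pi$, we have $\int\omega\,\pi(1-\pi)\,dP\le BV_h(\pi;\omega)$. If $\pi\in\cS(C)$, then $V_h(\pi;\omega)\le B\sqrt d\,Ch$.
\end{proposition}

\subsection{Choosing where to compare}

The following calculation motivates the procedures. If pairs are compared on a set of volume $v$, the noise in estimating $V_h$ is $\sqrt v/(nh^{d/2})$, while a sharp boundary contributes order $h$. Balancing the two gives the resolution $(v/n^2)^{1/(d+2)}$. It therefore pays to find a small set containing the randomness first.

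For a Lipschitz boundary we can take $v=n^{-1/d}$. For a general null region, about $t^{1-d}$ cubes of side $t$ meet the boundary, so we aim for $v=t$. However, each of these cubes can conceal unsuitable mass $\sqrt{t^d/n}$ among its sampling zeros. The concealed mass totals $t^{1-d/2}n^{-1/2}$, and this too must be below the resolution. We are led to
\[
\eps_n:=n^{-\frac{2d-3}{d^2-2}},\qquad t_n:=n^{-\frac{d-2}{d^2-2}},\qquad
\beta_n:=n^{-\frac{2d+1}{d(d+2)}},\qquad s_n:=n^{-\frac1d}.
\]
Comparing exponents gives
\begin{gather}
n\eps_n^2t_n^{d-2}=1,\qquad n^2\eps_n^{d+2}=t_n,\qquad n^2\beta_n^{d+2}=s_n,\label{eq:balance}\\
n^{-1/2}\le\eps_n\le s_n\le t_n,\qquad (nt_n^d)^{-1}\le\eps_n,\qquad \beta_n\le s_n.\label{eq:order}
\end{gather}

\section{Testing}\label{sec:test}

Split the sample into disjoint parts $\cI_1,\cI_2,\cI_3$ of size $N=\lfloor n/3\rfloor$. They are used to estimate the coefficient, to choose a weight, and to compare neighbors, respectively. Let $D_i:=\I(Y_i>0)$ and $\rho_\theta(X,m):=1-(1-\sigma(X^\top\theta))^m$. The zero-truncated log-likelihood of \citet{zheng} is proportional to
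\[
L(\theta):=\sum_{i\in\cI_1}D_i\bigl[m_iY_iX_i^\top\theta-\varphi_{m_i}(X_i^\top\theta)\bigr],\qquad \varphi_m(z):=\log\bigl((1+e^z)^m-1\bigr).
\]
Let $\hat\theta$ be its maximizer over $\Theta$ of smallest norm, and put $Z_i:=D_i/\rho_{\hat\theta}(X_i,m_i)$. We estimate the unsuitable mass $\delta(Q):=\int_Q(1-\pi)\,dP$ and the functional $V_h$ by
\begin{align*}
W_k(Q)&:=\frac1N\sum_{i\in\cI_k}\I_Q(X_i)(1-Z_i),\qquad k=2,3,\\
\hat V_h(\omega)&:=\frac{1}{N(N-1)h^d}\sum_{q\in\cQ_h}\omega(q)\sum_{i\ne j\in\cI_3}\I_q(X_i)\I_q(X_j)Z_i(1-Z_j).
\end{align*}

\subsection{Bounding the randomness}

Set $t=\dy{t_n}$ and $h=\dy{\eps_n}$. A cube of $\cQ_t$ is \emph{occupied} if it contains some $X_i$ with $i\in\cI_2$ and $Y_i>0$. A dyadic cube $Q$ of side $2^lt$, where $l\ge0$, is \emph{significant} if
\begin{equation}\label{eq:signif}
W_2(Q)>2^{l/3}\sqrt{|Q|/n}.
\end{equation}
Algorithm~\ref{alg:main} compares pairs only where there is an excess of zeros at every scale. On the other occupied cubes, it counts all unsuitable mass as potentially random.

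\begin{algorithm}[h]
\caption{Upper confidence bound for $V(\pi)$}\label{alg:main}
\KwIn{$\{(X_i,Y_i;m_i)\}_{i=1}^n$, a constant $K$}
Compute $\hat\theta$ from $\cI_1$, and $Z_i$ for $i\in\cI_2\cup\cI_3$\;
$F\leftarrow$ union of the occupied cubes all of whose ancestors are significant\;
$G\leftarrow$ union of the other occupied cubes\;
$\hat U\leftarrow B\hat V_h(\I_F)+W_3(G)+K\eps_n\bigl(1+\sqrt{|F|/t}\bigr)$\;
\KwOut{$\hat U$}
\end{algorithm}

\subsection{Detecting a blurred boundary}\label{subsec:blur}

Suppose next that one covariate, such as temperature, has a tolerance limit that depends on the others.

\begin{definition}
For $w\ge0$, let $\Pi(w)$ be the class of $\pi$ for which there is a $B$-Lipschitz $g:\R^{d-1}\to\R$ such that $\pi(x)=1$ when $x_d\le g(x_{-d})-w$, and $\pi(x)=0$ when $x_d>g(x_{-d})+w$.
\end{definition}

\noindent
Set $s=\dy{s_n}$ and $h=\dy{\beta_n}$. A \emph{column} is a set $R\times[0,1)$, where $R\subseteq[0,1)^{d-1}$ is a dyadic cube of side $s$. On $R$, let $\hat g$ be the largest last coordinate of a positive observation from $\cI_2$ in that column, or zero if there is none. The test statistic is
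\[
\hat T:=\hat V_h(\hat\omega),\qquad
\hat\omega(x):=\Bigl(1+\bigl|\lfloor x_d/s\rfloor-\lfloor\hat g(x_{-d})/s\rfloor\bigr|\Bigr)^{-1}.
\]
The slow decay of $\hat\omega$ allows one statistic to serve all widths $w$.

\section{Theoretical results}\label{sec:theory}

The risk of a test $\phi$ of $\Pi_0$ against $\Pi_1$ is
\[
\cR(\phi;\Pi_0,\Pi_1):=\sup_{\pi\in\Pi_0}\E_\pi\phi+\sup_{\pi\in\Pi_1}\E_\pi(1-\phi).
\]
Our upper bounds are uniform over $\theta^*$ and the law of $(X,m)$. Our lower bounds hold for each choice of these, even if the test is told what they are. Put $C_0:=4d\,3^dB^2$.

\subsection{The rate against arbitrary alternatives}

\begin{theorem}\label{thm:upper}
For each $\alpha\in(0,1)$ there are $K$ and $K'$, depending only on $(d,B,\alpha)$, such that Algorithm~\ref{alg:main} has the following properties.
\begin{enumerate}
\item[(i)] For every $\pi$, we have $\P(V(\pi)\le\hat U)\ge1-\alpha$.
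\item[(ii)] For every $C\ge1$ and $\pi\in\cS(C)$, we have $\P(\hat U\le K'C\eps_n)\ge1-\alpha$.
\end{enumerate}
Consequently, the test $\I(\hat U>K'C\eps_n)$ has level $\alpha$ on $\cS(C)$, and power at least $1-\alpha$ whenever $V(\pi)>K'C\eps_n$.
\end{theorem}

\begin{theorem}\label{thm:lower}
For each $\alpha\in(0,1)$ there is $c=c(d,B,\alpha)>0$ such that, for all large $n$,
\[
\inf_\phi\cR\bigl(\phi;\cS(C_0),\{\pi:V(\pi)\ge c\eps_n\}\bigr)\ge1-\alpha.
\]
\end{theorem}

\noindent
Thus $\eps_n=n^{-(2d-3)/(d^2-2)}$ is the minimax separation rate for every fixed $C\ge C_0$.

\begin{remark}
The bound $\hat U$ does not use $C$, so near-determinism can be certified with no assumption on $\pi$. By Theorem~\ref{thm:lower}, no bound satisfying (i) is $o_{\mathrm P}(\eps_n)$ uniformly on $\cS(C_0)$.
\end{remark}

\subsection{The rate for blurred boundaries}

The $a$-neighborhood of a $B$-Lipschitz graph has probability at most $2B(1+B)a$. Hence the class $\Pi(0)$ of sharp Lipschitz boundaries is contained in $\cS(C_0)$. Put $c_0:=(2^{d+5}dB)^{-1}$.

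\begin{theorem}\label{thm:blur}
For each $\alpha\in(0,1)$ there are $K,K',c>0$, depending only on $(d,B,\alpha)$, such that the following hold.
\begin{enumerate}
\item[(i)] The test $\I(\hat T>KC\beta_n)$ has level $\alpha$ on $\cS(C)$. For every $w>0$, it has power at least $1-\alpha$ against all $\pi\in\Pi(w)$ with $V(\pi)\ge K'C\beta_n(1+w/s_n)$.
\item[(ii)] For all large $n$ and all $0<w\le c\beta_n$,
\[
\inf_\phi\cR\bigl(\phi;\Pi(0),\{\pi\in\Pi(w):V(\pi)\ge c_0w\}\bigr)\ge1-\alpha.
\]
\end{enumerate}
\end{theorem}

\noindent
Since $\beta_n/s_n\to0$, part (i) detects the alternatives in (ii) for large $n$ once $w\ge2K'C\beta_n/c_0$. The critical width is therefore $\beta_n=n^{-(2d+1)/(d(d+2))}$, whether the null class is $\Pi(0)$ or $\cS(C)$ with $C\ge C_0$.

\begin{remark}
For example, let each site have its own tolerance, $A=\I(X_d\le g(X_{-d})+w\xi)$, with $\xi$ independent and uniform on $[-1,1]$. If $g$ is $B$-Lipschitz with values in $[1/4,3/4]$ and $w\le1/4$, then $V(\pi)\ge w/(3B)$. With two covariates, this variation between sites is detected when $w$ exceeds a constant times $n^{-5/8}$.
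\end{remark}

\subsection{The cost of sampling zeros}

As a benchmark, suppose the type of every zero is revealed. The usual birthday argument, as in \citet{kearns} and \citet{balcan}, gives the following.

\begin{proposition}\label{prop:observed}
If $A_1,\dots,A_n$ are also observed, the minimax separation rate in $V$ for testing $\cS(C)$, with $C\ge C_0$ fixed, is $n^{-2/(d+1)}$.
\end{proposition}

\noindent
Table~\ref{tab:rates} compares the exponents. Sampling zeros cost a power of $n$ in both testing problems, because they create discordant pairs wherever the test looks.

\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\toprule
Task & Exponent & $d=2$ & $d=3$ & $d=4$\\
\midrule
Locating a Lipschitz boundary & $1/d$ & $1/2$ & $1/3$ & $1/4$\\
Testing with all close pairs & $2/(d+2)$ & $1/2$ & $2/5$ & $1/3$\\
Optimal testing, arbitrary $\pi$ & $(2d-3)/(d^2-2)$ & $1/2$ & $3/7$ & $5/14$\\
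Optimal testing, blurred boundary & $(2d+1)/(d^2+2d)$ & $5/8$ & $7/15$ & $3/8$\\
Optimal testing, $A$ observed & $2/(d+1)$ & $2/3$ & $1/2$ & $2/5$\\
\bottomrule
\end{tabular}
\caption{Exponents $e$ of the rates $n^{-e}$. The third and fourth rows are Theorems~\ref{thm:upper}--\ref{thm:blur}.}
\label{tab:rates}
\end{table}

\section{Discussion}\label{sec:disc}

Once the size of the boundary is bounded, determinism of the structural zeros is a testable claim. Its resolution depends on how well the possible randomness can be localized among the sampling zeros.

The results concern rates. The thresholds supplied by the proofs are conservative, and we have not studied their calibration in finite samples. Assumption~\ref{ass:main} is also stronger than the conditions of \citet{zheng}, which allow Gaussian covariates and unbounded trial counts. For a Gaussian design, our procedures apply to the observations in a fixed box and describe the randomness in that box. We leave open the rate for smoother boundaries, and the passage from our rates to that of Proposition~\ref{prop:observed} as $m$ grows and sampling zeros become rare.

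\appendix
\section{Proofs of propositions}

Call a dyadic cube \emph{cut} if it meets $\partial S$. An uncut cube is connected, so it lies in $S$ or in the complement. A cut cube of side $s$ lies in $\partial_{\sqrt d s}S$. Hence, for $\I_S\in\cS(C)$,
\begin{equation}\label{eq:cut}
\sum_{Q\in\cQ_s\text{ cut}}P(Q)\le\sqrt d\,Cs,\qquad \#\{Q\in\cQ_s:Q\text{ is cut}\}\lesssim Cs^{1-d}.
\end{equation}
When $\sqrt d s>1$, the first bound holds because $C\ge1$. The next lemma supplies null regions for the lower bounds.

\begin{lemma}\label{lem:cover}
Let $H$ be a union of cubes of $\cQ_r$. Suppose that, for every dyadic $s\ge r$, it is covered by $s^{1-d}$ cubes of $\cQ_s$. Then $1-\I_H\in\cS(C_0)$.
\end{lemma}
\begin{proof}
For $r\le a\le1$, choose a dyadic $s\in[a,2a)$. Then $|\partial_aH|\le s^{1-d}(3s)^d\le2\cdot3^da$. For $a<r$, the boundary lies in at most $2dr^{1-d}$ faces, each with an $a$-neighborhood of volume at most $2a(3r)^{d-1}$. Multiplying these volumes by $B$ proves the claim.
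\end{proof}

\subsection{Proof of Proposition~\ref{prop:impossible}}
\begin{proof}
Let $\pi_r$ be the Lebesgue average of $\pi$ on each cube of $\cQ_r$. Include each cube in $S$ independently, with probability $\pi_r$. Every realization of $\I_S$ belongs to some $\cS(C)$. Given covariates in distinct cubes, the $\I_S(X_i)$ are independent Bernoulli variables with means $\pi_r(X_i)$. The total variation distance between this mixture and the sample law under $\pi$ is therefore at most $n^2Br^d+n\int|\pi_r-\pi|\,dP$. This tends to zero as $r\to0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:pair}}
\begin{proof}
Jensen's inequality for $z\mapsto z(1-z)$ gives
\[
\int_q\pi\,dP\int_q(1-\pi)\,dP\ge P(q)\int_q\pi(1-\pi)\,dP,
\]
and $P(q)\ge h^d/B$. This proves the first claim. If $\pi=\I_S$, only cut cubes contribute to $V_h$, each by at most $h^{-d}P(q)^2\le BP(q)$. Now apply \eqref{eq:cut}.
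\end{proof}

\subsection{Proof of Proposition~\ref{prop:observed}}
\begin{proof}
Put $\gamma_n=n^{-2/(d+1)}$ and $h=\dy{\gamma_n}$. Let $T$ count the pairs $i<j$ that share a cube of $\cQ_h$ and have $A_i\ne A_j$. Then $\E T=n(n-1)h^dV_h(\pi;1)$. By Proposition~\ref{prop:pair}, $\E T\lesssim C$ under the null, and $\E T\gtrsim V(\pi)/\gamma_n$ in general. Only overlapping pairs are dependent, so $\Var\,T\le(1+2nBh^d)\E T\lesssim\E T$. By the inequalities of Markov and Chebyshev, a threshold on $T$ has small risk when $V(\pi)/\gamma_n$ exceeds a large constant.

Conversely, let $r=\dy{c\gamma_n}$. Take $\pi=1/2$ on the slab $\{x_d<r\}$ and $\pi=1$ elsewhere, so that $V(\pi)\ge r/(4B)$. Under the null, remove from $\R^d$ each cube of $\cQ_r$ in the slab, independently with probability $1/2$. Lemma~\ref{lem:cover} applies to every realization. The two samples can be coupled to agree unless two covariates share a cube of the slab. This has probability at most $n^2B^2r^{d+1}\le B^2c^{d+1}$, which is small for small $c$.
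\end{proof}

\section{Proofs of theorems}

By Assumption~\ref{ass:main}, there is $\rho_0=\rho_0(d,B)>0$ such that $\rho_0\le\rho_\theta(X,m)\le1-\rho_0$ for all $\theta\in\Theta$. In particular, $0\le Z_i\le1/\rho_0$.

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $\cF$ be the $\sigma$-field generated by the observations in $\cI_1\cup\cI_2$. For $i\notin\cI_1$, put
\[
\tilde\pi(x):=\E[Z_i\mid X_i=x,\hat\theta],\qquad \Lambda:=1+\sqrt n\,\|\tilde\pi-\pi\|_{L^2(P)}.
\]
The first lemma needs no lower bound on the frequency of positive outcomes. Its exchangeability step is familiar from ridge regression \citep{mourtada}.

\begin{lemma}\label{lem:plug}
For every $\pi$, we have $\E\Lambda\lesssim1$.
\end{lemma}
\begin{proof}
Put $v=\hat\theta-\theta^*$, $\Sigma=\E[DXX^\top]$ and $J=I_d+\sum_{i\in\cI_1}D_iX_iX_i^\top$. We have $\tilde\pi(x)=\pi(x)\E[\rho_{\theta^*}/\rho_{\hat\theta}\mid X=x,\hat\theta]$, so $|\tilde\pi(x)-\pi(x)|\lesssim\pi(x)|x^\top v|$. Since $\pi(X)^2\le\E[D\mid X]/\rho_0$,
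\begin{equation}\label{eq:trace}
\|\tilde\pi-\pi\|_{L^2(P)}^2\lesssim v^\top\Sigma v\le\tr(\Sigma J^{-1})\,v^\top Jv.
\end{equation}

Whatever $\pi$ is, the law of $mY$ given $X$, $m$ and $D=1$ is zero-truncated binomial. Its mean and variance are $\varphi_m'(X^\top\theta^*)$ and $\varphi_m''(X^\top\theta^*)$. As $2\le m\le B$, there is $\kappa=\kappa(d,B)>0$ with $\kappa\le\varphi_m''(z)\le B^2$ for $|z|\le B\sqrt d$. Let $\xi=\nabla L(\theta^*)$. Taylor's formula gives
\[
0\le L(\hat\theta)-L(\theta^*)\le\xi^\top v-\tfrac\kappa2v^\top(J-I_d)v.
\]
Using $\|v\|_2\le2B$ and the Cauchy--Schwarz inequality, we obtain $v^\top Jv\lesssim1+\xi^\top J^{-1}\xi$. Given all $(X_i,m_i,D_i)$, the vector $\xi$ is centered with covariance at most $B^2J$. Thus $\E\,v^\top Jv\lesssim1$.

Let $z=DX$ come from an additional independent observation. Then $J+zz^\top\preceq(1+d)J$, and exchangeability of the $N+1$ observations gives
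\[
\E\,\tr(\Sigma J^{-1})=\E\,z^\top J^{-1}z\le(1+d)\,\E\,z^\top(J+zz^\top)^{-1}z\le\frac{d(1+d)}{N+1}.
\]
Take square roots in \eqref{eq:trace} and apply Cauchy--Schwarz to the expectation.
\end{proof}

\begin{lemma}\label{lem:ustat}
If $h\le s_n$ is dyadic and $\omega$ is an $\cF$-measurable weight at scale $h$, then
\[
\hat V_h(\omega)-V_h(\pi;\omega)=\OP\bigl(\|\omega\|/(nh^{d/2})\bigr).
\]
\end{lemma}
\begin{proof}
Condition on $\cF$. The mean of $\hat V_h(\omega)$ is $V_h(\tilde\pi;\omega)$. Since $\tilde\pi$ is bounded and $P(q)\le Bh^d$,
\[
|V_h(\tilde\pi;\omega)-V_h(\pi;\omega)|\lesssim\int\omega|\tilde\pi-\pi|\,dP\lesssim\Lambda\|\omega\|n^{-1/2}.
\]
The statistic is a U-statistic of order two. Its symmetrized kernel vanishes unless $X_i$ and $X_j$ share a cube, and is then $\lesssim h^{-d}\omega(X_i)$ in absolute value. So the kernel has second moment $\lesssim h^{-d}\|\omega\|^2$, and its conditional mean given one observation has second moment $\lesssim\|\omega\|^2$. The variance is therefore $\lesssim\|\omega\|^2(n^{-1}+n^{-2}h^{-d})$. The claim follows from $nh^d\le1$ and Lemma~\ref{lem:plug}.
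\end{proof}

\noindent\textbf{Step 1: Coverage.}
Let $O$ be the union of the unoccupied cubes of $\cQ_t$. The sets $F,G,O$ partition $[0,1)^d$, so Proposition~\ref{prop:pair} gives
\begin{equation}\label{eq:three}
V(\pi)\le BV_h(\pi;\I_F)+\delta(G)+\int_O\pi\,dP.
\end{equation}
Given $\cF$, the error $W_3(G)-\delta(G)$ has bias at most $\Lambda n^{-1/2}$ and variance $\lesssim1/n$. Together with the two lemmas, \eqref{eq:balance} and \eqref{eq:order}, this yields
\begin{equation}\label{eq:errors}
B\hat V_h(\I_F)+W_3(G)=BV_h(\pi;\I_F)+\delta(G)+\OP\Bigl(\eps_n\bigl(1+\sqrt{|F|/t}\bigr)\Bigr).
\end{equation}
A cube $Q$ with $a_Q:=\int_Q\pi\,dP$ is unoccupied with probability at most $e^{-N\rho_0a_Q}$. Hence
\[
\E\int_O\pi\,dP\le\sum_{Q\in\cQ_t}a_Qe^{-N\rho_0a_Q}\le\frac{1}{N\rho_0t^d}\lesssim\eps_n.
\]
Combining this with \eqref{eq:three} and \eqref{eq:errors} proves (i) for $K$ large enough.

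\medskip\noindent\textbf{Step 2: Under the null, $F$ is small.}
Let $\pi=\I_S\in\cS(C)$, and let $Q$ be a dyadic cube of side at least $t$. Given $\hat\theta$, the bias of $W_2(Q)$ is at most $\Lambda\sqrt{B|Q|/n}$. Its fourth central moment is $\lesssim(|Q|/n)^2+|Q|/n^3$. Since $n|Q|\gtrsim1$,
\begin{equation}\label{eq:fourth}
\E\bigl[|W_2(Q)-\delta(Q)|^4\bigm|\hat\theta\bigr]\lesssim\Lambda^4(|Q|/n)^2.
\end{equation}

The cut cubes of $\cQ_t$ have total volume $\lesssim Ct$. An uncut cube in $F$ is occupied, so almost surely it lies in $S$. Its largest uncut ancestor $Q$ then lies in $S$ as well, and $Q$ is significant.

A maximal uncut cube either has a cut parent or is the unit cube. By \eqref{eq:cut}, those of side $2^lt$ have total volume $\lesssim C2^lt$. Each one contained in $S$ has $\delta(Q)=0$, so by \eqref{eq:signif} and \eqref{eq:fourth} it is significant with conditional probability $\lesssim\Lambda^42^{-4l/3}$. Therefore
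\[
\E\bigl[|F|\bigm|\hat\theta\bigr]\lesssim Ct+C\Lambda^4t\sum_{l\ge0}2^{-l/3}\lesssim C\Lambda^4t.
\]
Since $\Lambda=\OP(1)$, the conditional Markov inequality gives $|F|=\OP(Ct)$.

\medskip\noindent\textbf{Step 3: Under the null, $G$ conceals little mass.}
A cube of $G$ that contributes to $\delta(G)$ meets the complement of $S$. Being occupied, it also meets $S$, so it is cut. It has an insignificant ancestor $Q$, which is also cut. If $Q$ has side $2^lt$, then
\[
\delta(Q)\le2^{l/3}\sqrt{|Q|/n}+|W_2(Q)-\delta(Q)|.
\]
Sum the right side over all cut cubes of side at least $t$. By \eqref{eq:cut} and \eqref{eq:fourth},
\[
\E[\delta(G)\mid\hat\theta]\lesssim C\Lambda\,t^{1-d/2}n^{-1/2}\sum_{l\ge0:\,2^lt\le1}2^{l(4/3-d/2)}.
\]
For $d\ge3$ the series converges. For $d=2$ we have $t=1$, and there is only one term. By \eqref{eq:balance}, $\delta(G)=\OP(C\eps_n)$ in both cases.

Finally, $V_h(\pi;\I_F)\lesssim C\eps_n$ by Proposition~\ref{prop:pair}. Inserting the bounds on $|F|$, $\delta(G)$ and $V_h$ into \eqref{eq:errors} and the definition of $\hat U$ proves (ii).\qed

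\subsection{Proof of Theorem~\ref{thm:lower}}

We begin with a comparison that is also used for Theorem~\ref{thm:blur}. Fix a reference region $S^\circ$ and finitely many disjoint \emph{blocks} in $[0,1)^d$. Independently for each block $R$, draw a random element $\Gamma$ and a random $\{0,1\}$-valued function $u$ supported in $R\cap S^\circ$. Put $\bar u:=\E[u\mid\Gamma]$. Declare each block \emph{active} with probability $1/2$, independently of everything else. This defines two priors,
\[
\pi_0=\I_{S^\circ}-\sum_{R\text{ active}}u_R,\qquad \pi_1=\I_{S^\circ}-\sum_{R\text{ active}}\bar u_R.
\]
Write $\rho=\rho_{\theta^*}(X,m)$ and $b=2B/\rho_0$. For nonnegative functions $u$ and $v$, let
\[
\ip uv:=2n\,\E\Bigl[u(X)v(X)\frac{\rho}{1-\rho}\Bigr]\le bn\int uv\,dx.
\]
With $(\Gamma',u')$ an independent copy of $(\Gamma,u)$ in block $R$, set
\[
\Delta_R:=\E\bigl[e^{\ip u{u'}}-e^{\ip u{\bar u'}}-e^{\ip{\bar u}{u'}}+e^{\ip{\bar u}{\bar u'}}\bigm|\Gamma,\Gamma'\bigr].
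\]

\begin{lemma}\label{lem:compare}
\leavevmode
\begin{enumerate}
\item[(a)] The squared total variation distance between the laws of the sample under the two priors is at most $\exp(\sum_R\E\Delta_R)-1$.
\item[(b)] Suppose that, given $(\Gamma,\Gamma')$, the variable $\ip u{u'}$ is a sum of independent terms with ranges of length at most $\lambda_q$. Then
\[
\Delta_R\le e^{\ip{\bar u}{\bar u'}}\bigl(e^{\sum_q\lambda_q^2/8}-1\bigr).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
First let the sample size be Poisson with mean $2n$, so that the blocks are independent. Outside the blocks, the two priors give the same law. If $0\le u\le\I_{S^\circ}$, the density of one observation under $\I_{S^\circ}-u$, relative to $\I_{S^\circ}$, is
\begin{equation}\label{eq:lr}
1+u(X)\zeta,\qquad \zeta:=\frac{\rho-D}{1-\rho}.
\end{equation}
Under the reference law, given $m$ and $X\in S^\circ$, the variable $\zeta$ has mean zero and variance $\rho/(1-\rho)$. The likelihood ratio of a block is $L_u=\prod_{X_i\in R}(1+u(X_i)\zeta_i)$. Writing $\E_\circ$ for the reference expectation, the Poisson product formula gives $\E_\circ L_uL_v=e^{\ip uv}$.

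Let $L_0$ and $L_1$ be the averages of $L_u$ and $L_{\bar u}$ over $(\Gamma,u)$. The two mixture densities in the block are $(1+L_0)/2$ and $(1+L_1)/2$. Their chi-square divergence is
\[
\E_\circ\frac{(L_1-L_0)^2}{2(1+L_0)}\le\E_\circ(L_1-L_0)^2=\E\Delta_R.
\]
By independence, the total divergence $\chi^2$ is at most $\exp(\sum_R\E\Delta_R)-1$, and the total variation distance is at most $\sqrt{\chi^2}/2$.

A test based on $n$ observations can be applied to the first $n$ Poisson observations, and set to zero if there are too few. This multiplies its mean under every $\pi$ by the same factor, which is at least $1/2$. Part (a) follows.

For (b), all four exponents in $\Delta_R$ have conditional mean $\ip{\bar u}{\bar u'}$. Bound the two subtracted terms below by Jensen's inequality. Bound the first term by Hoeffding's lemma, which states that $\E e^{T-\E T}\le e^{\lambda^2/8}$ if $T$ has a range of length $\lambda$.
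\end{proof}

If $\pi_0$ always belongs to the null class, every test has risk at least
\begin{equation}\label{eq:lecam}
1-\Bigl(\exp\Bigl(\sum_R\E\Delta_R\Bigr)-1\Bigr)^{1/2}-\P(\pi_1\text{ is outside the alternative class}).
\end{equation}

\noindent\textbf{Step 1: The case $d=2$.}
Compare $\pi\equiv1$ with $\pi\equiv1-c_1n^{-1/2}$, where $0<c_1\le1/2$. The latter has $V\ge c_1\eps_n/2$. By \eqref{eq:lr}, the chi-square divergence between the samples is at most $e^{c_1^2/\rho_0}-1$, so it suffices to take $c_1$ small. From now on $d\ge3$.

\medskip\noindent\textbf{Step 2: A rough random surface.}
Let $t=\dy{t_n}$ and $r=\dy{c_1\eps_n}=2^{-k}t$, where $0<c_1\le(8b)^{-1/2}$. Take $S^\circ=\R^d$. The blocks are the $t^{1-d}$ cubes of $\cQ_t$ in the slab $\{x_d<t\}$.

Split a block into its $2^d$ dyadic children. They form $2^{d-1}$ pairs stacked along the last coordinate. Retain one cube of each pair, independently and uniformly, and repeat inside every retained cube. Let $\Gamma$ be the collection of cubes of side $r$ retained after $k$ rounds. On each cube of $\Gamma$, let $u$ equal an independent fair coin, and let $u=0$ elsewhere. Then $\bar u=1/2$ on the cubes of $\Gamma$.

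Across all blocks, exactly $s^{1-d}$ cubes of side $s$ are retained for each dyadic $s\in[r,t]$. For $s>t$, that many cubes cover the slab. Thus $\pi_0\in\cS(C_0)$ by Lemma~\ref{lem:cover}. The final cubes have total volume $r$, shared equally among the blocks. Since $t\to0$, at least a quarter of the blocks are active with probability tending to one. In that event,
\begin{equation}\label{eq:sep}
V(\pi_1)\ge\frac{r}{16B}\ge\frac{c_1\eps_n}{32B}.
\end{equation}

\noindent\textbf{Step 3: The overlap of two surfaces.}
In one block, let $M_j$ count the cubes retained by both of two independent constructions after $j$ rounds. This is a branching process with $M_0=1$ and offspring law $\Bin(2^{d-1},1/2)$, whose mean is $\mu=2^{d-2}\ge2$. We claim that
\begin{equation}\label{eq:mgf}
\Phi_j(z):=\E\exp(zM_j/\mu^j)\le1+z+8z^2,\qquad 0\le z\le1/8.
\end{equation}
We use $e^y\le1+y+y^2$ on $[0,1]$, which settles the case $j=0$. By induction,
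\[
\Phi_{j+1}(z)=\Bigl(\frac{1+\Phi_j(z/\mu)}2\Bigr)^{2\mu}\le e^{\mu(\Phi_j(z/\mu)-1)}\le e^{z+4z^2}\le1+z+4z^2+\tfrac94z^2.
\]
This proves \eqref{eq:mgf}.

\medskip\noindent\textbf{Step 4: Comparing the priors.}
Put $\lambda=bnr^d$ and $M=M_k$. By \eqref{eq:balance},
\[
\lambda\le\lambda\mu^k=bnr^2t^{d-2}\le bc_1^2\le1/8.
\]
Only the $M$ common cubes contribute to $\ip u{u'}$. Given $(\Gamma,\Gamma')$, their contributions are independent and lie in $[0,\lambda]$. Also $\ip{\bar u}{\bar u'}\le M\lambda/4$. Lemma~\ref{lem:compare}(b) and $e^y-1\le ye^y$ give
\[
\Delta_R\le e^{M\lambda/4}\bigl(e^{M\lambda^2/8}-1\bigr)\le\lambda\,\frac{M\lambda}{8}\,e^{M\lambda/2}\le\lambda e^{M\lambda}.
\]
By \eqref{eq:mgf}, $\E e^{M\lambda}=\Phi_k(\lambda\mu^k)\le2$. Dividing the second identity in \eqref{eq:balance} by the first gives $n\eps_n^d=t_n^{d-1}$. Therefore
\[
\sum_R\E\Delta_R\le2t^{1-d}\lambda\le2^dbc_1^d.
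\]
Choose $c_1$ small, and combine \eqref{eq:lecam} with \eqref{eq:sep}.\qed

\subsection{Proof of Theorem~\ref{thm:blur}}

Here $s=\dy{s_n}$ and $h=\dy{\beta_n}$, as in Section~\ref{subsec:blur}.

\paragraph{Part (i).}
Each of the $s^{1-d}$ columns contributes at most $2s^d\sum_{j\ge1}j^{-2}$ to $\|\hat\omega\|^2$, so $\|\hat\omega\|^2\le4s$. By Lemma~\ref{lem:ustat} and \eqref{eq:balance}, for every $\pi$,
\begin{equation}\label{eq:T}
\hat T=V_h(\pi;\hat\omega)+\OP(\beta_n).
\end{equation}
Proposition~\ref{prop:pair} now gives level $\alpha$ on $\cS(C)$ for $K$ large enough.

Let $\pi\in\Pi(w)$, fix $x$ with $0<\pi(x)<1$, and put $a=2w+B\sqrt d\,s$. Then $|x_d-g(x_{-d})|\le w$. Throughout the column of $x$, we therefore have $\pi=1$ below height $x_d-a$ and $\pi=0$ above height $x_d+a$. Thus $\hat g(x_{-d})\le x_d+a$ almost surely.

For $y>0$, the event $\hat g(x_{-d})<x_d-a-y$ is empty unless $x_d-a-y>0$. In that case it requires a fully suitable box of volume $s^{d-1}y$ to contain no positive observation from $\cI_2$. Its probability is at most $\exp(-N\rho_0s^{d-1}y/B)$. Integrating over $y$ and using $Ns^d\asymp1$, we find
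\[
\E\,\hat\omega(x)^{-1}\le2+\E|x_d-\hat g(x_{-d})|/s\lesssim1+w/s_n.
\]
Let $\nu$ be the probability measure $\pi(1-\pi)\,dP/V(\pi)$. By Tonelli's theorem and Markov's inequality, $\int\hat\omega^{-1}d\nu=\OP(1+w/s_n)$. Proposition~\ref{prop:pair} and Jensen's inequality give
\[
BV_h(\pi;\hat\omega)\ge V(\pi)\int\hat\omega\,d\nu\ge\frac{V(\pi)}{\int\hat\omega^{-1}d\nu}.
\]
Together with \eqref{eq:T}, this proves the power claim for $K'$ large enough.

\paragraph{Part (ii).}
We hide the height of the boundary independently in each column. Take $c\le1/16$ and $r=\dy w$, so that $r\le s/8$. For a cube $q\subset\R^{d-1}$, let $\psi_q$ be the distance to the complement of $q$. This function is $1$-Lipschitz and vanishes outside $q$.

The blocks are the columns. Above a base $R$, the reference region $S^\circ$ is the subgraph of $g^\circ=1/2+\psi_R$. Partition the concentric cube $R^*$ of side $s/2$ into cubes $q$ of side $r$. Draw $\Gamma$ uniformly from $[s/16,s/8]$, draw independent fair coins $\eta_q\in\{0,1\}$, and set
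\[
g_\Gamma=\tfrac12+\min(\psi_R,\Gamma),\qquad
g_{\Gamma,\eta}=g_\Gamma+\sum_q\eta_q\psi_q,\qquad
u(x)=\I\bigl(g_{\Gamma,\eta}(x_{-d})<x_d\le g^\circ(x_{-d})\bigr).
\]
On $R^*$ we have $\psi_R\ge s/4\ge\Gamma+r/2$. Hence $g_\Gamma$ is constant there, and $g_{\Gamma,\eta}$ is $1$-Lipschitz and at most $g^\circ$. All three boundaries equal $1/2$ on $\partial R$. They therefore join across columns into $1$-Lipschitz functions, which we extend by $1/2$ outside $[0,1)^{d-1}$. It follows that $\pi_0\in\Pi(0)$ and $\pi_1\in\Pi(w)$.

In an active column, $\pi_1=1/2$ on pyramids of height $r/2$, with total volume $2^{-d}s^{d-1}r/d$. With probability tending to one, at least a quarter of the columns are active. Then $V(\pi_1)\ge2^{-d}r/(16dB)\ge c_0w$.

It remains to bound $\Delta_R$. If $\Gamma'>\Gamma+r$, then $g_{\Gamma,\eta}\le g_{\Gamma'}$, so $u=\bar u=1$ wherever $u'$ or $\bar u'$ is nonzero. Hence $\ip u{u'}=\ip{\bar u}{u'}$ and $\ip u{\bar u'}=\ip{\bar u}{\bar u'}$, which gives $\Delta_R=0$. By symmetry, $\Delta_R$ vanishes unless $|\Gamma-\Gamma'|\le r$, an event of probability at most $32r/s$.

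On that event we apply Lemma~\ref{lem:compare}(b). We have $\ip{\bar u}{\bar u'}\le bns^d\le b$. Given $(\Gamma,\Gamma')$, the part of $\ip u{u'}$ above $R\setminus R^*$ is constant, and the parts above the cubes $q$ are independent. Above each $q$, the product $uu'$ can vary only on two pyramids, whose total volume is at most $r^d$. We may therefore take $\lambda_q=bnr^d\le b(r/s)^d$. There are at most $(s/r)^{d-1}$ such cubes, so $\Delta_R\lesssim(r/s)^{d+1}$. Consequently,
\[
\sum_R\E\Delta_R\lesssim s^{1-d}(r/s)^{d+2}\lesssim c^{d+2}\beta_n^{d+2}s_n^{-(2d+1)}=c^{d+2}.
\]
Taking $c$ small in \eqref{eq:lecam} completes the proof.\qed

\end{document}
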